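# Simulating Ordinary Labels from Complementary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A complementary label names one of the $K$ classes to which a pattern does not belong. Ishida, Niu, Hu and Sugiyama showed that such labels give an unbiased risk estimator, and they counted $K-1$ of them as one ordinary label. Their estimator uses a negative weight. We ask how far it can be improved toward an actual ordinary label, which any learning method could use. We prove that drawing one ordinary label from independent complementary labels takes $\Omega(K^3)$ of them, and we determine the cost up to universal constants. Suppose that the class probabilities $\eta_k$ are known to be at least $\delta$. One exact label then costs $\Theta(K\sum_k\eta_k^{-1}\ln(e\eta_k/\delta))$ at every interior $\eta$, and $m$ exact labels cost $\Theta(Km/\delta+K\ln(1+mK\delta)/\delta^2)$ in the worst case. With no assumption on $\eta$, producing $m$ labels within total variation distance $\varepsilon$ costs $\Theta(m^2K^3/\varepsilon)$ in expectation and $\Theta(m^2K^3/\varepsilon^2)$ with a fixed budget. The same argument shows that a risk estimator with bounded non-negative weights and bias $\varepsilon$ needs $\Theta(K^3/\varepsilon^2)$ complementary labels per pattern.

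## 1 Introduction

Ruling out a class is often easier for an annotator than finding the correct one. Ishida et al. [1] made such answers usable by expressing the classification risk as an expectation over complementarily labeled data. Their method has since been extended to arbitrary losses [2], to several excluded classes per annotation [3, 4], and to probability estimation [5].

The unbiased estimator is nevertheless an imperfect replacement for an ordinary label, because it gives one class a negative weight. The empirical risk can then fall below zero, which has been linked to overfitting [2, 6]. The strongest remedy would be to collect several complementary labels for a pattern, as is done in [7], and turn them into a draw from its class distribution. Every loss and every learning method could then be used unchanged.

The cost of doing so might seem small. A footnote in [1] equates one ordinary label with $K-1$ complementary labels, and this count is still in use [8]. It is exact when $K-1$ distinct complementary labels refer to one fixed class. It also has the right order for estimating an error rate. In the probabilistic model of [1], however, the class of a pattern is random, and independent annotations refer to independent draws of it. We show that the conversion cost in this model is cubic in $K$.

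The problem is a many-sided version of the *Bernoulli factory* problem, in which a coin of unknown bias $p$ is used to simulate a coin of bias $f(p)$ [9, 10, 11]. Versions for dice and for several coins are studied in [12, 13, 14], and the link with non-negative unbiased estimation is studied in [15]. Suppose that every class has probability at least $\delta$. Huber's linear factory [16], combined with the Bernoulli race of [13], produces $m$ ordinary labels from $O(mK^2/\delta)$ complementary ones. The standard lower bounds for factories compare the information in the input and the output [16, 17], and here they give $\Omega(mK/\delta)$. These are the best bounds that we know how to obtain from earlier work, and they differ by a factor of $K$.

Our contribution is to close this gap for all $m$, $K$ and $\delta\le 1/(2K)$. For example, when $\delta=1/(2K)$ the optimal cost is
$$\Theta\big(K^3\ln(1+m)+K^2m\big).$$
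The first label costs order $K^3$, and the rate of $K^2$ per label suggested by information is reached only after order $K\ln K$ labels. The lower bound comes from constraining the converter separately for each possible output. For one label, we also give a converter that is optimal at every interior class distribution simultaneously.

We then remove the assumption on the class probabilities and allow a small error. This determines how nearly the estimator of [1] can be matched with non-negative weights.

## 2 Review of learning from complementary labels

Throughout, $K\ge3$. The symbols $c$ and $C$ denote positive universal constants that may change between occurrences.

Fix a pattern $\boldsymbol x$ and write $\eta_k=p(y=k\mid\boldsymbol x)$. In the model of [1], its complementary label $\overline y$ has distribution
$$q_k=\frac{1-\eta_k}{K-1},\qquad k=1,\dots,K.\tag{1}$$
For a classifier $f$ and a loss $\mathcal L$, the conditional risk $\sum_k\eta_k\mathcal L(f(\boldsymbol x),k)$ therefore has the unbiased estimator
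$$\sum_k w_k\,\mathcal L(f(\boldsymbol x),k),\qquad w_k=1-(K-1)\mathbf 1[\overline y=k].\tag{2}$$
This is the form given in [2]. Theorem 1 of [1] assumes a complementary loss with $\sum_k\overline{\mathcal L}(f(\boldsymbol x),k)=M_1$ and $\mathcal L+\overline{\mathcal L}=M_2$. Under those conditions, (2) equals the estimator $(K-1)\overline{\mathcal L}(f(\boldsymbol x),\overline y)-M_1+M_2$ of that paper.

The weights in (2) sum to one, and one of them is $-(K-2)$. An ordinary label $y$ gives the unbiased weights $w_k=\mathbf 1[y=k]$, which are non-negative. Conversely, from unbiased non-negative weights that sum to one, we obtain an ordinary label by drawing a class according to the weights.

## 3 Simulation from complementary labels

In this section, we define the conversion problem and construct a converter.

A *converter* is a randomized procedure that reads independent labels from (1), stops almost surely after reading $T$ of them, and outputs $Y=(Y_1,\dots,Y_m)$. It does not know $\eta$, and its computation is unrestricted. It is *exact at $\eta$* if $Y$ has distribution $\eta^{\otimes m}$. Its cost is $\mathbb E_\eta T$.

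No converter is exact at every $\eta$. Indeed, some finite input must lead to $Y_1=1$ with positive probability, and every finite input is possible under $\eta=(0,\frac12,\frac12,0,\dots,0)$. We therefore first consider
$$\mathcal P_\delta=\Big\{\eta:\ \sum_k\eta_k=1,\ \min_k\eta_k\ge\delta\Big\},\qquad 0<\delta\le\frac1{2K},$$
and define
$$H(\eta)=\sum_{k=1}^K\frac{\ln(e\eta_k/\delta)}{\eta_k}.$$
Note that $H(\eta)\ge\sum_k1/\eta_k\ge K^2$.

The converter is built from the following linear factory, whose cost adapts to the unknown parameter. The proof is in Appendix A.

**Lemma 1.** *There is a procedure, depending only on $\delta$, with the following property. Given a Poisson process of unknown rate $1-z$, where $z\in[\delta,1]$, it observes the process up to a stopping time $D$ and accepts with probability exactly $z/5$. With $\lambda=2^{-18}\delta^2$,*
$$\mathbb E D\le C\,\frac{\ln(ez/\delta)}{z},\qquad \mathbb E e^{\lambda D}\le1+C\delta .$$

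We run $K$ copies of this procedure on one sequence of complementary labels.

**Theorem 2.** *For every $m\ge1$ there is a converter that is exact on $\mathcal P_\delta$ and satisfies, for all $\eta\in\mathcal P_\delta$,*
$$\mathbb E_\eta T\le CK\min\Big\{mH(\eta),\ \frac m\delta+\frac{\ln(1+mK\delta)}{\delta^2}\Big\}.$$

*Proof.* Generate the arrival times of a Poisson process of rate $K-1$, and mark successive arrivals with successive complementary labels. By (1), the arrivals marked $k$ form a Poisson process of rate $1-\eta_k$, which we call stream $k$. The $K$ streams are independent. Labels are read only as far in time as some stream is needed.

In one *trial*, choose $k$ uniformly, apply Lemma 1 to the unused part of stream $k$, and output $k$ if it accepts. Stop after $m$ outputs. The trials are independent and identically distributed, and each outputs $k$ with probability $\eta_k/(5K)$. Hence the converter is exact, and it makes $5Km$ trials on average.

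Let $S_k$ be the length of stream $k$ that is used, and let $S=\max_kS_k$. The event $\{S\le t\}$ is determined by the streams on $[0,t]$ and the independent random choices made in the trials. Thus $S$ is a stopping time. Since $T$ is the number of arrivals in $[0,S]$,
$$\mathbb E T=(K-1)\,\mathbb E S .$$
Wald's identity and Lemma 1 give $\mathbb ES\le\sum_k\mathbb ES_k\le CmH(\eta)$, which is the first bound.

For the second bound, group the trials into batches of $Km$. The number of batches started is a stopping time with mean at most $6$. Let $S'_k$ be the length of stream $k$ used by one complete batch. Then
$$\mathbb Ee^{\lambda S_k'}\le(1+C\delta/K)^{Km}\le e^{Cm\delta}.$$
We have $e^{\lambda\max_kS'_k}\le1+\sum_k(e^{\lambda S'_k}-1)$ and $e^x-1\le xe^x$. Jensen's inequality therefore yields
$$\lambda\,\mathbb E\max_kS_k'\le\ln\big(1+K(e^{Cm\delta}-1)\big)\le Cm\delta+\ln(1+CmK\delta).$$
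Summing over batches by Wald's identity completes the proof. ∎

## 4 Lower bounds

In this section, we show that the first bound of Theorem 2 is optimal at every interior $\eta$ when $m=1$, and that the second is optimal in the worst case for every $m$.

The usual tool is the following consequence of Wald's identity and the data processing inequality. A converter that is exact at $\eta$ and $\eta'$ satisfies
$$\mathbb E_\eta T\cdot\mathrm{KL}(q\|q')\ge m\,\mathrm{KL}(\eta\|\eta').\tag{3}$$
On $\mathcal P_\delta$ we have
$$\mathrm{KL}(\eta\|\eta')\le\frac{\|\eta-\eta'\|_2^2}{\delta},\qquad \mathrm{KL}(q\|q')\ge\sum_k\Big(\sqrt{q_k}-\sqrt{q'_k}\Big)^2\ge\frac{\|\eta-\eta'\|_2^2}{4(K-1)}.$$
Thus (3) can never give a lower bound above $4Km/\delta$.

We instead condition on the output. Let $N_k$ be the number of labels read that equal $k$, and let $N_{\max}=\max_kN_k$. The log-probability of an output containing $k$ has curvature at least of order $\eta_k^{-2}$. The log-likelihood of the input can supply that curvature only if $N_{\max}$ is of the same order. The next two lemmas make this precise; their proofs are in Appendices B and C. We write $e_k$ for the $k$th unit vector.

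**Lemma 3.** *Let $\eta$ have positive entries. Let $k\ne l$, $\eta_k,\eta_l\le1/2$, $0<h\le1/3$ and $h<\min\{\eta_k,\eta_l\}$. Suppose that a converter is exact at $\eta$ and at $\eta\pm h(e_k-e_l)$. Then, for every output $y$ that contains class $k$,*
$$\mathbb E_\eta[N_{\max}\mid Y=y]\ge\frac{-\ln(1-h^2/\eta_k^2)}{16h^2}.$$

**Lemma 4.** *For every $c_0>0$ there is $c_1>0$ such that, for every $K$, $\eta$ and converter, $\mathbb E_\eta N_{\max}\ge c_0K^2$ implies $\mathbb E_\eta T\ge c_1K\,\mathbb E_\eta N_{\max}$.*

These lemmas settle the case of one label.

**Theorem 5.** *Let $m=1$. Every converter that is exact on $\mathcal P_\delta$ satisfies*
$$\mathbb E_\eta T\ge cKH(\eta)\ge cK^3$$
*at every $\eta$ with $\min_k\eta_k>\delta$.*

*Proof.* Order the classes so that $\eta_1\le\dots\le\eta_K$. For $k\le K-2$ we have $\eta_k\le1/3$ and $\eta_{k+1}\le1/2$. Apply Lemma 3 with $l=k+1$ and $h=\eta_k-\delta$; both perturbed distributions lie in $\mathcal P_\delta$. Put $x=h/\eta_k=1-\delta/\eta_k$. Then
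$$\frac{-\ln(1-x^2)}{x^2}=\sum_{i\ge0}\frac{x^{2i}}{i+1}\ge\frac12\Big(1+\sum_{i\ge1}\frac{x^i}{i}\Big)=\frac12\ln\frac{e\eta_k}\delta,$$
where the inequality follows by pairing the terms of degrees $2i$ and $2i+1$ on the right. Hence
$$\mathbb E_\eta N_{\max}\ge\sum_{k\le K-2}\eta_k\cdot\frac{\ln(e\eta_k/\delta)}{32\eta_k^2}\ge\frac{H(\eta)}{96}.$$
The last step holds because $\ln(ez/\delta)/z$ decreases for $z\ge\delta$, so each of the two omitted terms of $H(\eta)$ is at most the first term. Since $H(\eta)\ge K^2$, Lemma 4 finishes the proof. ∎

Lemma 3 gives at least $1/(16\eta_k^2)$ however small $h$ is. The bound $cK^3$ therefore holds even if exactness is required only in an arbitrarily small neighborhood of $\eta$.

For several labels we use the following family. Let $K'=\lfloor(K-1)/2\rfloor\ge K/4$ and $0<a\le1/K$. For $\theta\in[-1,1]^{K'}$, set
$$\eta^\theta_{2i-1}=a(1+\theta_i),\qquad\eta^\theta_{2i}=a(1-\theta_i),\qquad i=1,\dots,K'.\tag{4}$$
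The remaining classes share the remaining mass equally, so each has probability at least $a$. We call $\{2i-1,2i\}$ *pair $i$*, and we put $b=a/(1-a)\le3a/2$.

A complementary label falls in pair $i$ with probability $2(1-a)/(K-1)$, whatever $\theta$ is. Record it as the sign $+1$ if it equals $2i$, and as $-1$ if it equals $2i-1$. This sign has mean $b\theta_i$. The *transcript* of a converter consists of the labels read and its internal randomness. Its likelihood factorizes over the pairs. Thus, if the $\theta_i$ are independent under a prior, they remain independent given the transcript, and the posterior of $\theta_i$ depends only on the signs read in pair $i$.

The next lemma gives a statistic on which one ordinary label does something that a limited number of signs never can. Its proof is in Appendix D. The prior is related to the moment-matching priors used in functional estimation [18].

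**Lemma 6.** *Let $0<b\le1/16$, and let $N$ be an integer with $u=Nb^2\ge4$. There are a finitely supported prior $\pi$ on $[-\frac12,0]$ and a function $\varphi$ with values in $\{-1,1\}$ such that:*

1. *after any sequence of at most $N$ independent signs of mean $b\theta$, the posterior mean of $\varphi(\theta)$ is non-negative;*
2. *under the distribution proportional to $(1+\theta)\pi(\theta)$, the mean of $\varphi(\theta)$ is at most $-e^{-600u}$.*

**Theorem 7.** *For every $m\ge1$, every converter that is exact on $\mathcal P_\delta$ satisfies*
$$\sup_{\eta\in\mathcal P_\delta}\mathbb E_\eta T\ge cK\Big(\frac m\delta+\frac{\ln(1+mK\delta)}{\delta^2}\Big).$$

*Proof.* Take $a=2\delta$ in (4), so that $\eta^\theta\in\mathcal P_\delta$ whenever all $|\theta_i|\le1/2$. Let $J=K\min\{1,m\delta\}$. Since $\ln(1+mK\delta)\le\ln(1+J)+m\delta$, it suffices to prove three lower bounds on the supremum:
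$$\frac{cKm}\delta,\qquad\frac{cK\min\{1,J\}}{\delta^2},\qquad\text{and}\quad\frac{cK\ln J}{\delta^2}\ \text{ when }J\ge J_0,$$
where $J_0$ is a sufficiently large universal constant.

*First bound.* Apply (3) to $\theta=0$ and $\theta'=(\frac12,0,\dots,0)$. Then $\mathrm{KL}(\eta\|\eta')=2\delta\ln(4/3)$, while
$$\mathrm{KL}(q\|q')=-\frac{1-2\delta}{K-1}\ln\Big(1-\frac{\delta^2}{(1-2\delta)^2}\Big)\le\frac{C\delta^2}K .$$

*Second bound.* At $\theta=0$, the output contains a paired class with probability at least $1-e^{-mK\delta}\ge\frac12\min\{1,J\}$. For each such output, apply Lemma 3 to that class and its partner with $h=\delta$. This gives
$$\mathbb EN_{\max}\ge c\min\{1,J\}/\delta^2\ge cK^2,$$
and Lemma 4 applies.

*Third bound.* Let $N=\lfloor\ln J/(2400b^2)\rfloor$ and $\gamma=J^{-1/4}$. Because $K\ge J\ge J_0$, the hypotheses of Lemma 6 hold, and $e^{-600u}\ge\gamma$. Draw the $\theta_i$ independently from $\pi$.

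Call a pair *visited* if it contains an output label. Let $B$ be the set of visited pairs $i$ whose earliest output label is $2i-1$. Consider the event
$$\mathcal E=\Big\{|B|\ge\frac J{100},\quad\sum_{i\in B}\varphi(\theta_i)\le-\frac{\gamma|B|}2\Big\}.$$

We first show that exactness makes $\mathcal E$ likely. Given $\theta$, the output has distribution $(\eta^\theta)^{\otimes m}$, so the set of visited pairs is independent of $\theta$. Its size is a sum of negatively correlated indicators with mean
$$K'\big(1-(1-4\delta)^m\big)\ge J/8.$$
Given this set, each visited pair belongs to $B$ independently with probability at least $1/4$. Two applications of Chebyshev's inequality give $|B|\ge J/100$ with probability at least $1-C/J$. Given the visited set and $B$, the variables $\theta_i$ for $i\in B$ are independent, with distribution proportional to $(1+\theta)\pi(\theta)$. Part 2 of Lemma 6 and Hoeffding's inequality give
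$$\Pr(\mathcal E)\ge1-C/J-e^{-\sqrt J/800}.$$

Now condition on the transcript, which determines $B$. Suppose that no pair has received more than $N$ complementary labels. By part 1 of Lemma 6, the variables $\varphi(\theta_i)$ are then conditionally independent with non-negative means. Hoeffding's inequality bounds the conditional probability of $\mathcal E$ by $e^{-\sqrt J/800}$.

It follows that some pair receives more than $N$ labels with probability at least $1/2$. Hence, for some $\theta$,
$$\mathbb E_{\eta^\theta}N_{\max}\ge N/4\ge c\ln J/\delta^2\ge cK^2.$$
Lemma 4 gives the third bound. ∎

## 5 Approximate labels and non-negative risk estimators

In applications, some classes may have probability zero. We call a converter *$\varepsilon$-accurate* if, for every probability vector $\eta$, the distribution of its output is within total variation distance $\varepsilon$ of $\eta^{\otimes m}$.

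**Theorem 8.** *There is a universal $\varepsilon_0>0$ such that the following hold for all $m\ge1$ and $0<\varepsilon\le\varepsilon_0$.*

1. *Among $\varepsilon$-accurate converters, the infimum of $\sup_\eta\mathbb E_\eta T$ is $\Theta(m^2K^3/\varepsilon)$.*
2. *The least $n$ for which some $\varepsilon$-accurate converter always has $T\le n$ is $\Theta(m^2K^3/\varepsilon^2)$.*

*Proof.* For the upper bounds, let $\delta=\varepsilon/(2mK)$. Replace each input label by a uniformly random class with probability $K\delta$. The result follows (1) with $\eta'_k=(1-K\delta)\eta_k+\delta$, and $\eta'\in\mathcal P_\delta$. The distance between $\eta'^{\otimes m}$ and $\eta^{\otimes m}$ is at most $mK\delta=\varepsilon/2$. Theorem 2 gives expected cost at most $CmK^2/\delta=O(m^2K^3/\varepsilon)$. By Markov's inequality, stopping at $2/\varepsilon$ times this bound adds at most $\varepsilon/2$ to the error.

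Both lower bounds follow if every $\varepsilon$-accurate converter has some $\eta$ with
$$\Pr{}_\eta\big(T\ge cm^2K^3/\varepsilon^2\big)\ge\varepsilon.\tag{5}$$

To prove (5), take $a=100\varepsilon/(mK)$ in (4), and draw the $\theta_i$ independently and uniformly from $\{-1,0,1\}$. Let
$$\psi(-1)=4,\qquad\psi(0)=-1,\qquad\psi(1)=\tfrac14 .$$
Define a score $g(\theta,y)$ from the first paired class in the output $y$. It is $\psi(\theta_i)$ if that class is $2i-1$, and $\psi(-\theta_i)$ if that class is $2i$. It is $0$ if $y$ contains no paired class.

For true ordinary labels, a paired class appears with probability at least $1-e^{-50\varepsilon}\ge42\varepsilon$. Given that one appears, the argument of $\psi$ equals $-1,0,1$ with probabilities $0,\frac13,\frac23$, so its score has mean $-1/6$. True labels therefore have expected score at most $-7\varepsilon$. Since $g\in[-1,4]$, an $\varepsilon$-accurate converter has
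$$\mathbb E\,g(\theta,Y)\le-2\varepsilon.\tag{6}$$

Now condition on a transcript in which pair $i$ received $n_i$ labels. The posterior probabilities $p_-,p_0,p_+$ of $\theta_i=-1,0,1$ satisfy
$$p_-p_+=(1-b^2)^{n_i}p_0^2 .$$
Put $N=1/(2b^2)$. If $n_i\le N$, then $(1-b^2)^{n_i}\ge1/2$, and so
$$4p_-+\tfrac14p_+\ge2\sqrt{p_-p_+}\ge p_0.\tag{7}$$
The same holds with $p_-$ and $p_+$ exchanged. Thus, when all $n_i\le N$, every possible output has a non-negative conditional expected score. Since $g\ge-1$, (6) forces $\Pr(\max_in_i>N)\ge2\varepsilon$.

Among the first $t=\lfloor(K-1)N/20\rfloor$ complementary labels, the count in each pair is binomial with mean at most $N/10$. A Chernoff bound gives
$$\Pr(\text{some pair receives more than $N$ of the first $t$ labels})\le Ke^{-N/2}.\tag{8}$$
We have $N\ge cm^2K^2/\varepsilon^2$, so $Ke^{-N/4}\le4K/N\le\varepsilon$ when $\varepsilon_0$ is small enough. Consequently $\Pr(T>t)\ge\varepsilon$ under the prior, and (5) holds for some $\theta$. ∎

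In the terminology of Le Cam [19], part 2 says that the deficiency of $n$ complementary labels relative to $m$ ordinary labels is
$$\Theta\big(\min\{1,\ mK^{3/2}/\sqrt n\}\big).$$
Comparing expected scores, as above, is the standard way to bound a deficiency from below. The upper bound in part 2 can also be obtained by estimating all of $\eta$ and sampling from the estimate. The theorem shows that this simple method is optimal up to a constant for a fixed budget, and that sequential stopping saves a factor of order $1/\varepsilon$.

Finally, we return to the estimator (2). The following bound does not require the weights to sum to one.

**Corollary 9.** *Let $0<\varepsilon\le\varepsilon_0$. Suppose that weights $w_1,\dots,w_K\ge0$ are computed, possibly at random, from $n$ complementary labels of a pattern, and that $\sum_kw_k\le\exp(cK^2/\varepsilon^2)$. If*
$$\Big|\,\mathbb E_\eta\sum_kw_kL_k-\sum_k\eta_kL_k\Big|\le\varepsilon$$
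*for every $\eta$ and every loss vector $L\in[0,1]^K$, then $n\ge cK^3/\varepsilon^2$. Conversely, $n=O(K^3/\varepsilon^2)$ suffices, with weights that sum to one.*

*Proof.* For the converse, take $w=e_Y$ with $Y$ from Theorem 8.

For the lower bound, use the preceding proof with $m=1$, and choose $c$ so that $\sum_kw_k\le e^{N/4}$. For each $\theta$, the vector $g(\theta,\cdot)$ has the form $4L-L'$ with $L,L'\in[0,1]^K$. Hence
$$\mathbb E\sum_kw_k\,g(\theta,k)\le-7\varepsilon+5\varepsilon=-2\varepsilon.$$
If $n\le t$, then (7) and (8) bound the same expectation below by $-e^{N/4}Ke^{-N/2}\ge-\varepsilon$. This is a contradiction, so $n>t$. ∎

## 6 Conclusions

We determined, up to universal constants, how many independent complementary labels are needed to simulate ordinary labels. The estimator of [1] is unbiased with one complementary label. If its weights are required to be bounded, non-negative and valid for all losses, even a small constant bias requires order $K^3$ labels per pattern.

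These bounds concern replacing an ordinary label for every purpose at once. A particular task can be much cheaper. For instance, $(K-1)\mathbf 1[f(\boldsymbol x)=\overline y]$ estimates the error rate without bias and with variance at most $K-1$. The bounds also do not apply to the models of [3, 4], in which several complementary labels refer to the same draw of the class.

The results bear on the yes/no protocol proposed in [1], which asks whether a pattern belongs to a uniformly chosen class. A "yes" arrives once in $K$ questions on average and is an exact ordinary label. The "no" answers follow (1), so reproducing a single "yes" from them takes order $K^3$ answers. It remains open to find the sharp constants, and to determine the corresponding cost for a general transition matrix.

## A Proof of Lemma 1

We construct an unbiased estimator $W\in[0,5]$ of $z$ as a series. We then evaluate only enough terms to compare it with a uniform random variable. This way of stopping is taken from [11], and averaging given a total count is used in [10, 11].

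For $j\ge0$, put
$$\tau_j=2^{-j},\qquad\kappa_j=\max\{1,\ln(e\tau_j/\delta)\},\qquad n_j=256\cdot4^j\kappa_j .$$
Then $2<4/(1+\ln2)\le n_{j+1}/n_j\le4$.

A *block* is a time interval of the process. If it has length $n$ and contains $N$ arrivals, its *value* is $1-\delta/2-N/n$. This has mean $\mu=z-\delta/2\ge z/2$. Let $G_j$ be the probability that a block of length $n_j$ has value at most $\tau_j$. Then $G_0=1$. A Poisson count of mean at most $n$ exceeds its mean by $nx$ with probability at most $e^{-nx^2/4}$ for $0<x\le1$. Therefore
$$G_j\le e^{-n_jz^2/64}\qquad\text{whenever }\tau_j\le z/4.\tag{9}$$

**The stages.** Stage $j$ uses the next four blocks, of lengths $n_j,n_j,n_{j+1},n_j$. Call their values $X,X',X'',X'''$, and let $\Sigma$ be the total count in the first three. Define
$$V_j=\mathbb E\big[X\,\mathbf 1[X'\le\tau_j]\,\mathbf 1[X''>\tau_{j+1}]\ \big|\ \Sigma\big],\qquad I_j=\mathbf 1[X'''\le\tau_j].$$
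Given $\Sigma$, the three counts are multinomial with probabilities proportional to the block lengths. Hence $V_j$ can be computed without knowing $z$. Moreover,
$$\mathbb EV_j=\mu G_j(1-G_{j+1}),\qquad\mathbb EI_j=G_j.$$

We claim that, for every value of $\Sigma$,
$$-\rho_j\le V_j\le2\tau_j,\qquad\text{where }\rho_j=\tau_{j+1}e^{-2\kappa_j}.\tag{10}$$
Write $n=n_j$, $t=\tau_{j+1}$ and $s=t/8$. Take two of the first three blocks, $A$ and $B$, with counts $N_A,N_B$ and lengths $n_A,n_B\ge n$. Let $R_A=N_A/n_A$, $R_B=N_B/n_B$ and $\Gamma=R_A-R_B$. The multinomial generating function gives
$$\mathbb E\big[(1+sn/n_A)^{N_A}(1-sn/n_B)^{N_B}\ \big|\ \Sigma\big]=1 .$$
Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the logarithm of the integrand is at least
$$sn\big((1-s)R_A-(1+s)R_B\big)=sn\big((1-s)\Gamma-2sR_B\big).$$
On the event $F=\{\Gamma\ge t,\ R_B\le1\}$, this is at least $nt\Gamma/32$. We have $nt^2=64\kappa_j$, so $xe^{-ntx/32}$ decreases for $x\ge t$. It follows that
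$$\mathbb E[\Gamma\mathbf 1_F\mid\Sigma]\le te^{-nt^2/32}=\rho_j.\tag{11}$$

For the lower bound in (10), let $A$ and $B$ be the blocks of $X$ and $X''$. If $X<0$ and $X''>t$, then $F$ holds and $X\ge-\Gamma$. Thus (11) gives $V_j\ge-\rho_j$.

For the upper bound, let $A$ and $B$ be the blocks of $X'$ and $X$. If $X>0$ and $X'\le\tau_j$, then $R_B\le1$ and $X=X'+\Gamma\le\tau_j+t+\Gamma\mathbf 1_F$. Thus $V_j\le\tau_j+t+\rho_j\le2\tau_j$. This proves (10).

**The estimator.** Let
$$W=\frac\delta2+\sum_{j\ge0}I_0\cdots I_{j-1}V_j .$$
The series converges absolutely by (10). Also,
$$\sum_j\rho_j=\frac1{2e^2}\sum_j\min\Big\{\tau_j,\frac{\delta^2}{\tau_j}\Big\}\le\frac{2\delta}{e^2}<\frac\delta2,$$
so $0\le W\le5$. The stages are independent, and $G_j\to0$ by (9). Hence
$$\mathbb EW=\frac\delta2+\mu\sum_{j\ge0}\big(G_0\cdots G_j-G_0\cdots G_{j+1}\big)=\frac\delta2+\mu=z .$$

**The procedure.** Draw $U$ uniformly from $[0,5]$ and accept if $U<W$. This happens with probability $z/5$. Let $W_j$ be the partial sum, including $\delta/2$, available before stage $j$. By (10), $|W-W_j|\le4\tau_j$. The comparison is therefore decided before stage $j$ if an earlier $I_i$ is zero or if $|U-W_j|>4\tau_j$, and we stop as soon as this happens. With $G_{-1}=1$,
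$$\Pr(\text{stage $j$ is run})\le2\tau_jG_{j-1}.\tag{12}$$
In particular, the procedure stops almost surely. Stage $j$ uses time at most $7n_j$, and stages $0,\dots,j$ together use at most $14n_j$.

**The mean.** By (12), $\mathbb ED\le14\sum_jn_j\tau_jG_{j-1}$. Let $j_z$ be the least $j$ with $\tau_j\le z/4$. Then $n_{j_z}\tau_{j_z}\le C\ln(ez/\delta)/z$. Consecutive terms of $n_j\tau_j$ have ratio between $2/(1+\ln2)>1$ and $2$, so the terms with $j\le j_z$ sum to at most $Cn_{j_z}\tau_{j_z}$. By (9), the term with $j=j_z+1+i$ is at most $2^{i+1}e^{-64\cdot4^i}n_{j_z}\tau_{j_z}$. Summing over $i\ge0$ gives the bound on $\mathbb ED$.

**The exponential moment.** Let $j_\delta$ be the least $j$ with $\tau_j\le\delta/4$. Then $n_{j_\delta}\le2^{14}/\delta^2$. If no stage after $j_\delta$ is run, then $\lambda D\le1$, and so $e^{\lambda D}\le1+2\lambda D$. By (9) and (12), the runs whose last stage is $j>j_\delta$ contribute at most
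$$2\tau_j\exp\big(14\lambda n_j-n_j\delta^2/256\big)\le2\tau_j$$
to $\mathbb Ee^{\lambda D}$. These contributions sum to at most $\delta/2$. Finally, $\ln(ez/\delta)/z\le1/\delta$, so
$$\mathbb Ee^{\lambda D}\le1+2\lambda\,\mathbb ED+\delta/2\le1+C\delta.$$
∎

## B Proof of Lemma 3

Let $v=h(e_k-e_l)$ and $r_j=1-\eta_j$. The likelihood ratio of the transcript under $\eta\pm v$, relative to $\eta$, is
$$\Lambda_\pm=(1\mp h/r_k)^{N_k}(1\pm h/r_l)^{N_l}.$$
Summing over the finite values of $T$ gives
$$\Pr{}_{\eta\pm v}(Y=y)=\Pr{}_\eta(Y=y)\,\mathbb E_\eta[\Lambda_\pm\mid Y=y].$$
Suppose that $y$ contains class $k$ exactly $m_k\ge1$ times and class $l$ exactly $m_l$ times. Exactness implies
$$\mathbb E_\eta[\Lambda_+\mid Y=y]\;\mathbb E_\eta[\Lambda_-\mid Y=y]=\Big(1-\frac{h^2}{\eta_k^2}\Big)^{m_k}\Big(1-\frac{h^2}{\eta_l^2}\Big)^{m_l}\le1-\frac{h^2}{\eta_k^2}.$$

For $j\in\{k,l\}$ we have $h^2/r_j^2\le4h^2\le4/9$, and hence $1-h^2/r_j^2\ge e^{-8h^2}$. Therefore $\Lambda_+\Lambda_-\ge e^{-16h^2N_{\max}}$. By the Cauchy–Schwarz and Jensen inequalities, the left side of the last display is at least
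$$\Big(\mathbb E_\eta\big[\sqrt{\Lambda_+\Lambda_-}\ \big|\ Y=y\big]\Big)^2\ge\exp\big(-16h^2\,\mathbb E_\eta[N_{\max}\mid Y=y]\big).$$
Taking logarithms proves the lemma. ∎

## C Proof of Lemma 4

We may assume that $\mathbb ET<\infty$. Let $N_k(t)$ count class $k$ among the first $t$ labels. Since $q_k\le1/(K-1)$, the process
$$\sum_k\exp\Big(N_k(t)-\frac{(e-1)t}{K-1}\Big)$$
is a non-negative supermartingale with initial value $K$. Optional stopping and Jensen's inequality give
$$\mathbb EN_{\max}\le\frac{2\,\mathbb ET}{K-1}+\ln K .$$
Choose $K_0$ so that $\ln K\le c_0K^2/2$ for all $K\ge K_0$. For such $K$, we obtain $\mathbb ET\ge(K-1)\mathbb EN_{\max}/4$. For $K<K_0$, use $T\ge N_{\max}\ge KN_{\max}/K_0$. ∎

## D Proof of Lemma 6

Let $d=\lceil50u\rceil\le51u$. For $j=0,\dots,2d$, define
$$\omega_j=-\frac{jb}{4d},\qquad\vartheta_j=\frac{\tanh\omega_j}b\in[-\tfrac12,0],$$
$$\pi(\vartheta_j)=\frac1Z\binom{2d}j\cosh^N\omega_j,\qquad\varphi(\vartheta_j)=(-1)^j .$$
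Since $\cosh\omega\le e^{\omega^2/2}$ and $|\omega_j|\le b/2$, the normalizing constant satisfies $Z\le4^de^{u/8}$.

**Part 1.** Under $\vartheta_j$, a sequence of $N$ signs with sum $X$ has probability $2^{-N}e^{\omega_jX}/\cosh^N\omega_j$. The posterior mean of $\varphi$ is thus a positive multiple of
$$Q(X)=\sum_j(-1)^j\binom{2d}je^{\omega_jX}=\big(1-e^{-bX/(4d)}\big)^{2d}\ge0 .$$
For a shorter sequence, average over its continuations to length $N$.

**Part 2.** Put $\xi=X/(Nb)$, which has mean $\vartheta_j$ under $\vartheta_j$. Write $\mathbb E_0$ and $\Pr_0$ for fair signs. Then
$$A:=Z\sum_j\pi(\vartheta_j)(1+\vartheta_j)\varphi(\vartheta_j)=\mathbb E_0[Q(X)(1+\xi)].$$
With $s(x)=2\sinh(u|x|/(8d))$, we have $Q(X)=s(\xi)^{2d}e^{-u\xi/4}$. By the symmetry of $\xi$,
$$A=\mathbb E_0\Big[s(\xi)^{2d}\big(\cosh(u\xi/4)-\xi\sinh(u\xi/4)\big)\Big].$$
Since $u\ge4$, the second factor is at most $e^{u/2}$ for $|\xi|\le2$, at most $0$ for $|\xi|\ge2$, and at most $-1$ for $|\xi|\ge4$. The function $s$ increases with $|x|$, and $s(4)\ge2s(2)$. Hence
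$$A\le s(2)^{2d}\big(e^{u/2}-4^d\Pr{}_0(\xi\ge4)\big).$$

To bound the last probability, consider signs of mean $8b\le1/2$. For these signs, Chebyshev's inequality gives $\xi\ge4$ with probability at least $1-1/(16u)\ge1/2$. Their likelihood ratio with respect to fair signs has second moment $(1+64b^2)^N\le e^{64u}$ under $\Pr_0$. The Cauchy–Schwarz inequality therefore gives
$$\Pr{}_0(\xi\ge4)\ge e^{-64u}/4\ge e^{-65u}.$$

We have $4^d\ge e^{69u}$ and $s(2)\ge u/(2d)\ge1/102$, so $A\le-102^{-2d}$. The normalizing constant $\sum_j\pi(\vartheta_j)(1+\vartheta_j)$ lies in $(0,1]$. The mean in part 2 is consequently at most
$$A/Z\le-102^{-2d}\,4^{-d}e^{-u/8}\le-e^{-600u}.$$
∎
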